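\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\sqsubseteq}
\newcommand{\SF}{\mathsf{S4}}
\newcommand{\isf}{\mathsf{IS4}}
\newcommand{\gsf}{\mathsf{GS4}}
\newcommand{\gsfc}{\mathsf{GS4^c}}
\newcommand{\Sc}{\mathsf{S4^c}}
\newcommand{\ML}{\mathsf{ML}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Modalities in crisp S4 over intermediate logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacheco showed that intuitionistic $\SF$ has infinitely many modalities, and that at most $105$ remain when one adds both the crispness axiom $\Box(\varphi\lor\psi)\to\Box\varphi\lor\Diamond\psi$ and the G\"odel--Dummett axiom.
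We determine how far the second axiom can be weakened.
First, for every intermediate logic $L$, crisp $\SF$ over $L$ has finitely many modalities if and only if $L$ proves a bounded depth axiom with all its variables negated.
Second, if such an $L$ is Kripke complete and does not prove the weak excluded middle, we compute the exact number of modalities. The values that occur are $28n+39$ and $28n+47$ for $n\geq 2$.
Third, there are continuum many maximal intermediate logics over which crisp $\SF$ has infinitely many modalities, and Medvedev's logic is one of them.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A modality is a word in $\neg$, $\Box$, and $\Diamond$.
By a theorem of Parry~\cite{parry}, the modal counterpart of Kuratowski's closure--complement theorem~\cite{kuratowski}, classical $\SF$ has exactly $14$ modalities up to equivalence.
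Pacheco~\cite{pacheco} recently proved that the intuitionistic logic $\isf$ and its G\"odel--Dummett extension $\gsf$ have infinitely many.
He also proved that at most $105$ remain in the logic $\gsfc$, which adds to $\gsf$ the crispness axiom
\[
    \RV := \Box(\varphi\lor\psi)\to\Box\varphi\lor\Diamond\psi .
\]

This finiteness theorem has a modal hypothesis and a propositional one.
The modal hypothesis cannot be dropped over any non-classical base.
Indeed, the intuitionistic order of Pacheco's $\gsf$-countermodel is a disjoint union of chains with at most two points, and so it validates every non-classical intermediate logic.
We find the exact limit of the propositional hypothesis.

For an intermediate logic $L$, let $\Sc(L):=\isf+\RV+L$.
The bounded depth formulas are given by $\bd_0:=\bot$ and
\[
    \bd_{m+1}(\varphi_0,\dots,\varphi_m):=\varphi_m\lor(\varphi_m\to\bd_m(\varphi_0,\dots,\varphi_{m-1})).
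\]
For $m\geq1$, put
\[
    \beta_{2m-1}:=\bd_m(p_0,\neg p_1,\dots,\neg p_{m-1}),\qquad
    \beta_{2m}:=\bd_m(\neg p_0,\neg p_1,\dots,\neg p_{m-1}).
\]
The \emph{grade} of $L$ is the least $g$ such that $L\vdash\beta_g$, and is infinite if there is no such $g$.
Since $\beta_2$ is the weak excluded middle, G\"odel--Dummett logic has grade $2$.
Our results are the following.
\begin{itemize}
    \item For every intermediate logic $L$, the logic $\Sc(L)$ has finitely many modalities iff $L$ has finite grade (Theorem~\ref{thm:main}).
    \item If $L$ is Kripke complete and has finite grade $g\geq3$, then $\Sc(L)$ has exactly $8g+12\lceil g/2\rceil+47$ modalities (Theorem~\ref{thm:exact}). Each of these values $95, 103, 123, 131,\dots$ occurs.
    \item Over Medvedev's logic there are infinitely many modalities, and over each of its proper extensions there are finitely many. Continuum many intermediate logics have this property (Theorem~\ref{thm:critical}).
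\end{itemize}
In particular, $\isf+\RV$ has infinitely many modalities, and this stays true after adding the Kreisel--Putnam axiom, which belongs to Medvedev's logic.
On the other hand, any bound on depth can take the place of linearity in the finiteness theorem.
The first result assumes no form of completeness for $L$.

\paragraph{Background.}
The logic $\isf$ goes back to Fischer Servi~\cite{servi}; see also Simpson~\cite{simpson}.
Rodr\'iguez and Vidal~\cite{rv} used $\RV$ to axiomatize crisp G\"odel modal logic.
Modalities over an intuitionistic base were studied by Do\v{s}en~\cite{dosen} and Font~\cite{font} for systems with one primitive modal operator, and Ciraulo~\cite{ciraulo} treats Kuratowski's problem in constructive topology.

The closest work is~\cite{pacheco}.
We take from it the problem and the sequence $(\Diamond\neg\neg\Box)^n$ that witnesses infinity.
The model used there to separate this sequence does not validate $\RV$, so we need a different construction.
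We know of no earlier work relating the number of modalities of $\Sc(L)$ to a general base $L$.

Theorems with negated variables form the \emph{negative variant} of an intermediate logic; see~\cite{bgq,gq}.
Our criterion thus depends only on the negative variant of $L$.
Section~\ref{sec:medvedev} adapts two ideas from work on the disjunction property: the maximality argument for Medvedev's logic, as in Maksimova~\cite{maksimova}, and the use of pairwise incompatible logics, as in Ferrari and Miglioli~\cite{fm}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Syntax.}
Formulas are built from variables and $\bot$ using $\land,\lor,\to,\Box,\Diamond$, and $\neg\varphi$ abbreviates $\varphi\to\bot$.
The logic $\isf$ extends intuitionistic logic by necessitation and the schemas
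\begin{gather*}
    \Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad
    \Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi),\\
    \Box\varphi\to\varphi,\qquad \varphi\to\Diamond\varphi,\qquad
    \Box\varphi\to\Box\Box\varphi,\qquad \Diamond\Diamond\varphi\to\Diamond\varphi,\\
    \neg\Diamond\bot,\qquad \Diamond(\varphi\lor\psi)\to\Diamond\varphi\lor\Diamond\psi,\qquad
    (\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi).
\end{gather*}
An \emph{intermediate logic} is a set of non-modal formulas that lies between intuitionistic and classical logic and is closed under substitution and \emph{modus ponens}.
Throughout, $L$ is an intermediate logic.
The logic $\Sc(L)$ has as further axioms $\RV$ and all modal substitution instances of theorems of $L$.

When the modal logic is understood, $\varphi\leq\psi$ means that $\varphi\to\psi$ is provable, and $\varphi\equiv\psi$ means that $\varphi\leq\psi\leq\varphi$.
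We call $\varphi$ \emph{open} if $\Box\varphi\equiv\varphi$, and \emph{regular} if $\neg\neg\varphi\equiv\varphi$.

If $L\vdash\beta_g$, then $L\vdash\beta_{g+1}$.
For odd $g$ this is substitution.
For even $g$, rename the variables and weaken the innermost $\bd_0$ to $\bd_1(p_0)$.

\paragraph{Intuitionistic semantics.}
We use standard facts on Kripke models, generated submodels, and p-morphisms~\cite{cz}.
Frames are posets $\langle W,\preceq\rangle$.
If $w\preceq v$, then $v$ is an \emph{extension} of $w$.
We write $\up A$ and $\dn A$ for the upset and the downset generated by $A$, and call $\up w$ a \emph{cone}.
Connectives are also applied to upsets.
For example, $\neg A=W\setminus\dn A$, and $A$ is regular if $\neg\neg A=A$.

An \emph{$L$-frame} is a frame validating $L$, and $L$ is \emph{Kripke complete} if each non-theorem is refuted on an $L$-frame.
A \emph{model of $L$} is a Kripke model in which the theorems of $L$ hold everywhere; its frame need not be an $L$-frame.
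An upset is \emph{definable} if it is the truth set $\|\varphi\|$ of a non-modal formula.
Reinterpreting the variables by definable upsets turns a model of $L$ into a model of $L$.
The canonical model of $L$, made of its prime theories, is a model of $L$ refuting all non-theorems.
By Zorn's lemma, each of its points refuting a formula has an extension that is maximal among the points refuting that formula.

\begin{lemma}\label{lem:chain}
    A Kripke model refutes $\bd_m(\varphi_0,\dots,\varphi_{m-1})$ iff it has a chain $x_m\prec\dots\prec x_0$ with $x_i\models\varphi_i$ and $x_{i+1}\not\models\varphi_i$ for all $i<m$.
    In that case, let $A_i:=\|\varphi_i\land\dots\land\varphi_{m-1}\|$, with $A_m$ the whole model. Then
    \[
        A_0\subseteq\dots\subseteq A_m, \quad\text{and}\quad x_j\in A_i\text{ iff }j\leq i .
    \]
    In a canonical model, each $x_j$ can be chosen maximal among the points refuting $\bd_j(\varphi_0,\dots,\varphi_{j-1})$.
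\end{lemma}
\begin{proof}
    A point refutes $\bd_{j+1}$ iff it refutes $\varphi_j$ and has an extension that satisfies $\varphi_j$ and refutes $\bd_j$.
    The first claim follows by induction, and the second by persistence.
    For the last, pass to a maximal refuting point each time the next of $x_m,\dots,x_0$ is chosen.
\end{proof}
If the refuted formula is $\beta_{2m}$, all the $A_i$ are regular.
If it is $\beta_{2m-1}$, those with $i\geq1$ are regular.

\paragraph{Birelational semantics.}
\begin{definition}
    A \emph{crisp model} is a Kripke model $\langle W,\preceq,V\rangle$ together with a preorder $\R$ on $W$ which is:
    \begin{itemize}
        \item \emph{forward confluent}: if $w\R v$ and $w\preceq w'$, then $w'\R v'$ for some $v'\succeq v$;
        \item \emph{backward confluent}: if $w\R v\preceq v'$, then $w'\R v'$ for some $w'\succeq w$;
        \item \emph{downward confluent}: if $w\preceq w'\R v'$, then $w\R v$ for some $v\preceq v'$.
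    \end{itemize}
    We say that $w$ \emph{sees} $v$ if $w\R v$.
    The formula $\Box\varphi$ holds at $w$ iff $\varphi$ holds at every point that $w$ sees, and $\Diamond\varphi$ holds at $w$ iff $\varphi$ holds at some such point.
\end{definition}
On crisp models these clauses agree with the usual birelational ones~\cite{bdf}.
Hence truth sets are upsets and the axioms of $\isf$ hold~\cite{servi,simpson}.
The axiom $\RV$ is immediate from the clauses.
So $\Sc(L)$ is sound for any crisp model in which all modal instances of theorems of $L$ hold everywhere.
This includes every crisp model on an $L$-frame, and in particular every classical $\SF$-model.

\paragraph{Modalities.}
Modalities $\sigma$ and $\tau$ are \emph{equivalent} if $\sigma p\equiv\tau p$.
The \emph{number of modalities} of a logic is the number of equivalence classes, including that of the empty word.
We abbreviate
\[
    E:=\neg\neg\Box\Diamond\qquad\text{and}\qquad\varphi^*:=\Box\neg\varphi .
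\]
Thus $(\Diamond\neg\neg\Box)^{n+1}=\Diamond E^n\neg\neg\Box$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The case for finite grade}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin by reducing the problem to the iterates of $E$.

\begin{lemma}\label{lem:reductions}
    The following hold in $\isf$ and its extensions, for every $\varphi$ and every open $o$:
    \begin{enumerate}
        \item $\varphi^*\equiv\neg\Diamond\varphi$, so $\varphi^*$ is open and regular;
        \item $\neg\neg o$ is open and $\Diamond\neg o\equiv\neg o$; in particular, $E\varphi$ is open and regular;
        \item $o\leq\Box\Diamond o\leq Eo\leq o^{**}$ and $\Diamond\Box\Diamond o\equiv\Diamond o$;
        \item if $o\leq\varphi\leq o^{**}$, then $\varphi^*\equiv o^*$; moreover, $\Box\Diamond(o^*)\equiv o^*$.
    \end{enumerate}
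\end{lemma}
\begin{proof}
    The equivalence in Item 1 is \cite[Lemma 10]{pacheco}.
    For Item 2, we have $o\leq\Box\neg\neg o$, and the right side is regular by Item 1.
    So $\neg\neg o\leq\Box\neg\neg o\equiv\neg\Diamond\neg o$, which also gives $\Diamond\neg o\leq\neg o$.

    For Item 3, we have $o\leq\Box o\leq\Box\Diamond o\leq\Diamond o$, and applying $\Diamond$ gives the equivalence.
    Also $\Box\Diamond o\leq\Box\neg\neg\Diamond o\equiv o^{**}$, and $o^{**}$ is regular, so $Eo\leq o^{**}$.

    For Item 4, the operation $^*$ is antitone and $o^*$ is open.
    Hence $o^{***}\leq\varphi^*\leq o^*\leq\Box\Diamond(o^*)\leq o^{***}$.
\end{proof}

Let $s$ range over $p$, $\neg p$, and $\neg\neg p$.
The six open formulas $\Box s$ and $\Box\Diamond s$ are called \emph{seeds}.
Given a seed $o$, define
\[
    z_0:=o,\qquad z_1:=\neg\neg o,\qquad z_{k+2}:=Ez_k .
\]
By Lemma~\ref{lem:reductions} and induction, the $z_k$ are open, $z_0\leq z_1\leq z_2\leq\dots\leq o^{**}$, and $z_k^*\equiv o^*$.
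The \emph{component} of $o$ consists of
\begin{itemize}
    \item the formulas $z_k$, $\neg z_k$, $\Diamond z_k$, $\Box\Diamond z_k$ for $k\in\omega$; and
    \item the six \emph{starred} formulas $\chi$, $\neg\chi$, $\Diamond\chi$ for $\chi\in\{o^*,o^{**}\}$.
\end{itemize}

\begin{lemma}\label{lem:components}
    For every modality $\sigma$, the formula $\sigma p$ is equivalent in $\isf$ to one of the six formulas $s$, $\Diamond s$, or to a member of a component.
\end{lemma}
\begin{proof}
    Applying $\neg$, $\Box$, or $\Diamond$ to one of the six formulas gives, up to equivalence, one of the six or a seed.
    Components are closed under the three operators, since Lemma~\ref{lem:reductions} gives the following table.
    \[
    \begin{array}{c|ccccccc}
        \varphi & z_k & \neg z_k & \Diamond z_k & \Box\Diamond z_k & \chi & \neg\chi & \Diamond\chi\\ \hline
        \Box\varphi & z_k & o^* & \Box\Diamond z_k & \Box\Diamond z_k & \chi & \chi^* & \chi\\
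        \Diamond\varphi & \Diamond z_k & \neg z_k & \Diamond z_k & \Diamond z_k & \Diamond\chi & \neg\chi & \Diamond\chi\\
        \neg\varphi & \neg z_k & z_{\max(k,1)} & o^* & \neg z_{k+2} & \neg\chi & \chi & \chi^*
    \end{array}
    \]
    Here $\chi^*$ is again equivalent to $o^*$ or $o^{**}$.
\end{proof}

The next lemma links crispness to depth. It is the only place where we use $\RV$ in a derivation.

\begin{lemma}\label{lem:key}
    Let $n\geq1$. Suppose that $L\vdash\beta_{2n-1}$, or that $L\vdash\beta_{2n}$ and $\varphi$ is regular.
    Then $\Diamond E^n\varphi\leq\Diamond E^{n-1}\varphi$ in $\Sc(L)$.
\end{lemma}
\begin{proof}
    Put $\varphi_k:=E^k\varphi$ and $\delta_k:=\bd_k(\varphi_0,\dots,\varphi_{k-1})$.
    We show by induction on $k$ that, already in $\isf+\RV$,
    \begin{equation}\label{eq:key}
        \Box\delta_{k+1}\leq\varphi_{k+1}\to\Diamond\varphi_k .
    \end{equation}
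    Let $\theta:=\Box(\varphi_k\to\delta_k)$.
    By $\RV$, we have $\Box\delta_{k+1}\leq\theta\lor\Diamond\varphi_k$.
    So it suffices to prove $\theta\leq\varphi_{k+1}\to\Diamond\varphi_k$.

    If $k=0$, then $\theta\equiv\neg\Diamond\varphi_0$ and $\varphi_1\leq\neg\neg\Diamond\varphi_0$, so $\theta\land\varphi_1\leq\bot$.

    If $k\geq1$, then $\varphi_k$ is open, so $\theta\land\varphi_k\leq\Box\delta_k$.
    The induction hypothesis gives $\theta\leq\varphi_k\to\Diamond\varphi_{k-1}$.
    Since $\theta$ is open, $\theta\leq\psi\to\psi'$ implies $\theta\leq\Box(\psi\to\psi')$, and hence both $\theta\leq\Box\psi\to\Box\psi'$ and $\theta\leq\Diamond\psi\to\Diamond\psi'$.
    Therefore $\theta\leq E\varphi_k\to E\Diamond\varphi_{k-1}$.
    As $E\Diamond\varphi_{k-1}\equiv\varphi_k\leq\Diamond\varphi_k$, this proves~\eqref{eq:key}.

    The formulas $\varphi_k$ with $k\geq1$ are regular.
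    So $\delta_n$ is provable under either hypothesis, and~\eqref{eq:key} gives $\varphi_n\leq\Diamond\varphi_{n-1}$. Now apply $\Diamond$.
\end{proof}

\begin{theorem}\label{thm:upper}
    If $L\vdash\beta_g$ and $g\geq3$, then $\Sc(L)$ has at most $8g+12\lceil g/2\rceil+47$ modalities.
\end{theorem}
\begin{proof}
    Let $h:=\lceil g/2\rceil$ and $h':=\lfloor g/2\rfloor+1$.
    Then $h,h'\geq2$, $h+h'=g+1$, and $L$ proves $\beta_{2h}$ and $\beta_{2h'-1}$.
    To each seed we attach a sequence $(y_k)$ and numbers $d$ and $n$. The last column is explained below.
    \[
    \begin{array}{c|c|c|c|c}
        o & y_k & d & n & \text{length of list}\\ \hline
        \Box p & z_k & 2 & g+1 & 4g+8\\
        \Box\neg p,\ \Box\neg\neg p & E^ko & 1 & h & 4h+7\\
        \Box\Diamond p & E^ko & 1 & h' & 4h'+5\\
        \Box\Diamond\neg p,\ \Box\Diamond\neg\neg p & E^ko & 1 & h & 4h+5
    \end{array}
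    \]
    In the second row $z_0\equiv z_1$, and in the last two rows $z_1\equiv z_2$.
    So in every row each $z_k$ is equivalent to some $y_j$.
    The sequence $(y_k)$ is increasing, and $Ey_k=y_{k+d}$.

    Lemma~\ref{lem:key} gives $\Diamond y_n\equiv\Diamond y_{n-d}$.
    In the first row, apply it with exponent $h$ to $z_0$ if $g$ is odd, and to $z_1$ if $g$ is even.
    In the second row, apply it to the regular formula $o$.
    For $o=\Box\Diamond s$, apply it to $s$, using $E^ko\equiv E^ks$ for $k\geq1$.

    It follows that $Ey_n\equiv y_n$, so $y_k\equiv y_n$ for $k\geq n$.
    For $k\geq n-d$ we get $\Diamond y_k\equiv\Diamond y_{n-d}$ and $\Box\Diamond y_k\equiv\Box\Diamond y_n\equiv y_n$, the last because $y_n\leq\Box\Diamond y_n\leq Ey_n$.
    Hence the component is represented by its starred formulas together with
    \[
        y_k,\ \neg y_k\quad(k\leq n),\qquad
        \Diamond y_k\quad(k\leq n-d),\qquad
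        \Box\Diamond y_k\quad(k<n-d).
    \]
    These are $4n-2d+9$ formulas in all.
    In every row but the second, we delete $\neg y_0$, which is equivalent to $\neg y_1$.
    In the last two rows we also delete $y_0$, which is equivalent to $\Box\Diamond y_0$.
    What remains is the \emph{list} of $o$, and its length is shown in the table.
    By Lemma~\ref{lem:components}, the number of modalities is at most
    \[
        6+(4g+8)+2(4h+7)+(4h'+5)+2(4h+5)=8g+12h+47 .\qedhere
    \]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The case for infinite grade}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our lower bounds generalize the following example.
Take a descending chain $x_0\succ x_1\succ\cdots$, and for each $i\geq1$ attach a new maximal point $t_i$ immediately above $x_i$.
Let every point see itself, and let $t_i$ also see all of $\up x_{i-1}$.
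This is a crisp model in which $E$ sends $\up x_i$ to $\up x_{i+1}$.

A logic of infinite grade need not be valid on this poset.
We therefore isolate conditions under which a similar relation can be defined on other posets.

\begin{definition}\label{def:ladder}
    Let $1\leq m\leq\omega$, and let $i$ range over the natural numbers $\leq m$.
    A \emph{ladder of length $m$} on a poset $\langle W,\preceq\rangle$ consists of:
    \begin{itemize}
        \item upsets $U_0\subseteq U_1\subseteq\cdots$ whose union is $W$;
        \item non-empty sets $P_i\subseteq S_i\subseteq U_i\setminus U_{i-1}$, where $U_{-1}:=\emptyset$; and
        \item sets $N_i$ for $i\geq1$.
    \end{itemize}
    We require that $S_0=U_0$, that $P_0$ is an upset, and that $U_0$ is regular or $N_1=P_0$.
    For $i\geq1$, we write $H_i:=U_i\cap\neg U_{i-1}$ and require:
    \begin{enumerate}
        \item[(L1)] $U_i$ is regular;
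        \item[(L2)] $U_i\setminus S_i$ is an upset containing $H_i$ and $N_i$;
        \item[(L3)] $P_{i-1}\subseteq N_i\subseteq\up P_i$;
        \item[(L4)] $P_i\cup N_i\subseteq\dn P_{i-1}$;
        \item[(L5)] $\up P_i\subseteq P_i\cup\up N_i\cup\up w$ for every $w\in S_i$.
    \end{enumerate}
    A point of $U_i\setminus U_{i-1}$ has \emph{rank} $i$.
    For $w$ of rank $i$, put
    \[
        T(w):=\begin{cases}P_i&\text{if }w\in S_i,\\ \up N_i&\text{if }w\in H_i,\\ N_i&\text{otherwise.}\end{cases}
    \]
    Finally, let $w\R v$ iff $v=w$ or $v\in T(w)$.
\end{definition}

\begin{lemma}\label{lem:crisp}
    With any valuation, the relation $\R$ of a ladder gives a crisp model.
\end{lemma}
\begin{proof}
    Give a point of rank $i$ the \emph{level} $2i$ if it is in $S_i$, and the level $2i-1$ otherwise.
    By (L2), passing to an extension does not increase the level.
    By (L3),
    \begin{equation}\label{eq:levels}
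        \up P_0\subseteq\up N_1\subseteq\up P_1\subseteq\up N_2\subseteq\cdots .
    \end{equation}
    So $\up T(w)$ depends only on the level of $w$, and increases with it.
    By (L2) and (L4), each point of $N_i$ has level $2i-2$ or $2i-1$ and lies outside $H_i$.

    \emph{Transitivity.}
    Let $w$ have rank $i$ and let $v\in T(w)$. We check that $T(v)\subseteq T(w)$.
    If $w\in S_i$, then $v\in S_i$.
    If $w\in H_i$, then $v$ has level at most $2i-1$, so $T(v)\subseteq\up N_i$.
    Otherwise $v\in N_i$, so $T(v)$ is $P_{i-1}$ or $N_i$, and both are included in $N_i$.

    Each confluence condition is trivial when the given $\R$-step is reflexive, so we consider only steps into $T$.

    \emph{Downward confluence.}
    If $w\preceq w'$, then $T(w')\subseteq\up T(w)$.

    \emph{Forward confluence.}
    Let $w$ have rank $i$, let $v\in T(w)$, and let $w\preceq w'$.
    If $w\in H_i$, or if $w$ and $w'$ are both in $S_i$, then $T(w')=T(w)$ and we take $v'=v$.
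    Otherwise $i\geq1$, $v\in P_i\cup N_i$, and $w'$ has level at most $2i-1$.
    Then $T(w')\supseteq P_k$ for some $k<i$, and repeated use of (L4) gives an extension of $v$ in $P_k$.

    \emph{Backward confluence.}
    Let $w$ have rank $i$ and let $v'\in\up T(w)$.
    If $i=0$, then $w$ sees $v'$, since $P_0$ is an upset.
    Let $i\geq1$. We claim that some extension of $w$ sees all of $\up N_i$.
    Any extension in $H_i$ does.
    If there is none, then $w\in\neg\neg U_{i-1}\setminus U_{i-1}$.
    This forces $i=1$ and $N_1=P_0$, and then an extension of $w$ in $U_0$ proves the claim.

    The claim settles the case $w\notin S_i$.
    If $w\in S_i$, use (L5): either $v'\in P_i$ and $w$ sees $v'$, or $v'\in\up N_i$ and the claim applies, or $w\preceq v'$ and $v'$ sees itself.
\end{proof}

\begin{lemma}\label{lem:climb}
    In the model given by a ladder of length $m$, we have $\Box U_i=U_i$ for all $i$.
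    For $i<m$,
    \[
        \Box\Diamond U_i=U_{i+1}\setminus S_{i+1}\qquad\text{and}\qquad EU_i=U_{i+1}.
    \]
    In particular, $\Box\Diamond U_i$ is not regular for $i<m$.
\end{lemma}
\begin{proof}
    No point sees a point of higher level, so $\Box$ fixes $U_i$ and $U_{i+1}\setminus S_{i+1}$.

    Consider a point of rank $j>i$.
    If it is in $S_j$, it sees only points of rank $j$.
    If it is in $H_j$, it sees $P_0\subseteq U_i$, by~\eqref{eq:levels}.
    Otherwise the least rank that it sees is $j-1$.
    Hence
    \[
        \Diamond U_i=(U_{i+1}\setminus S_{i+1})\cup\bigcup_{j\geq i+2}H_j .
    \]
    A point of $H_j$ with $j\geq i+2$ sees $P_{i+1}$, which is non-empty and disjoint from $\Diamond U_i$.
    This gives the first equation.
    Every point of $U_{i+1}$ has an extension in $U_i\cup H_{i+1}\subseteq U_{i+1}\setminus S_{i+1}$, and $U_{i+1}$ is regular.
    This gives the second.
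\end{proof}

We now build an infinite ladder for any logic $L$ of infinite grade.
As $L$ may be Kripke incomplete, the sets that determine $T$ have to be definable.
We start from a model with a descending chain of length $\omega^2$.

\begin{lemma}\label{lem:compactness}
    Let $L$ have infinite grade.
    There is a model $X$ of $L$ with points $x_0$ and $x_{i,j}$, and there are variables $u_0$, $u_i$, and $q_{i,j}$ (for $i\geq1$ and $j\in\omega$), such that:
    \begin{enumerate}
        \item $x_{i,j}\prec x_0$, and $x_{i',j'}\prec x_{i,j}$ whenever $(i,j)$ lexicographically precedes $(i',j')$;
        \item the sets $\|u_0\|\subseteq\|u_1\|\subseteq\cdots$ are regular, $x_0\in\|u_0\|$, and $x_{i,j}\in\|u_i\|\setminus\|u_{i-1}\|$;
        \item $q_{i,j}$ fails at $x_{i,j}$ and holds at all its proper extensions;
        \item every point satisfies some $u_i$.
    \end{enumerate}
\end{lemma}
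\begin{proof}
    View Kripke models as first-order structures with a unary predicate for each variable.
    Being a model of $L$ and satisfying Items 1--3 is expressed by a set of first-order sentences with constants $x_0$ and $x_{i,j}$.

    A finite subset concerns only indices $i\leq r$ and $j<r$, for some $r\geq1$.
    Let $m:=r^2$, and apply Lemma~\ref{lem:chain} to $\beta_{2m}$ in the canonical model of $L$.
    We obtain a chain $v_m\prec\dots\prec v_0$ and regular definable sets $A_k$, where each $v_k$ is maximal among the points refuting a formula $\delta_k$.
    Interpret $x_0$ as $v_0$ and $u_i$ as $A_{ir}$.
    For $k=(i-1)r+j+1$, interpret $x_{i,j}$ as $v_k$ and $q_{i,j}$ as $\|\delta_k\|$.
    This satisfies the finite subset.

    Compactness gives a model of the whole set.
    For Item 4, pass to the generated submodel $\bigcup_i\|u_i\|$.
\end{proof}

Any one of the points $x_{i,0},x_{i,1},\dots$ could play the role of $x_i$ in the example.
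We take a copy of $X$ for each way of choosing, and glue the copies where they agree.

\begin{definition}\label{def:glued}
    Let $X$ be as in Lemma~\ref{lem:compactness}, and let $\ell$ range over the functions $\{1,2,\dots\}\to\omega$.
    For $w\in X$, set
    \[
        S^\ell:=\bigcup_{i\geq1}\bigl(\|u_i\|\setminus\|u_{i-1}\lor\neg u_{i-1}\lor q_{i,\ell(i)}\|\bigr),
        \qquad w^\ell:=(w,\,S^\ell\cap\up w).
    \]
    Let $W$ be the set of all pairs $w^\ell$, ordered by $(w,A)\preceq(v,B)$ iff $w\preceq v$ and $B=A\cap\up v$.
    Put $U_i:=\{w^\ell\mid w\models u_i\}$, $S_0:=U_0$, and $P_0:=\{w^\ell\mid x_0\preceq w\}$.
    For $i\geq1$, put
    \begin{align*}
        S_i&:=\{(w,A)\in U_i\setminus U_{i-1}\mid w\in A\},\\
        P_i&:=\{(x_{i,j})^\ell\mid j=\ell(i)\},\\
        N_i&:=P_{i-1}\cup\{(x_{i,j})^\ell\mid j<\ell(i)\}.
    \end{align*}
\end{definition}
The cone of $w^\ell$ is $\{v^\ell\mid w\preceq v\}$, and we identify it with the cone of $w$ in $X$.

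\begin{lemma}\label{lem:glued}
    Definition~\ref{def:glued} gives a ladder of length $\omega$.
    If every variable is interpreted as $U_0$, then $\Sc(L)$ is sound for the resulting crisp model.
\end{lemma}
\begin{proof}
    On the cone of $w^\ell$, the sets $U_i$, $H_i$, and $U_i\setminus S_i$ correspond to the truth sets in $X$ of
    \begin{equation}\label{eq:definable}
        u_i,\qquad u_i\land\neg u_{i-1},\qquad u_i\land(u_{i-1}\lor\neg u_{i-1}\lor q_{i,\ell(i)}).
    \end{equation}
    So all the $U_i$ are regular upsets, and $U_i\setminus S_i$ is an upset containing $H_i$.
    Clearly $P_0$ is a non-empty upset included in $U_0$.
    The point $x_{i,\ell(i)}$ satisfies $u_i$ and refutes all three disjuncts in~\eqref{eq:definable}, so $P_i\subseteq S_i$.
    If $j<\ell(i)$, then $x_{i,j}$ satisfies $q_{i,\ell(i)}$, so $N_i\subseteq U_i\setminus S_i$.
    This proves (L1) and (L2).
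    Conditions (L3) and (L4) follow from the order of the chain, keeping $\ell$ fixed.

    For (L5), let $v^\ell$ be a proper extension of $(x_{i,j})^\ell$, where $j=\ell(i)$.
    Let $\ell'$ agree with $\ell$, except that $\ell'(i)=j+1$.
    Both $q_{i,j}$ and $q_{i,j+1}$ hold throughout $\up v$, so $S^\ell\cap\up v=S^{\ell'}\cap\up v$.
    Therefore
    \[
        v^\ell=v^{\ell'}\succeq(x_{i,j})^{\ell'}\in N_i .
    \]

    For soundness, fix $w$ and $\ell$.
    We show by induction that every modal formula agrees, on the cone of $w^\ell$, with a non-modal formula evaluated in $X$.
    Variables and non-modal connectives are immediate.
    On the cone, $T$ takes finitely many values, each on a Boolean combination of sets from~\eqref{eq:definable}.
    The truth of $\Box\varphi$ and of $\Diamond\varphi$ at a point $v$ is determined by $T(v)$ and the truth of $\varphi$ at $v$.
    So on the cone, the truth set of either formula is a Boolean combination of definable upsets.
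    Write it as a finite intersection of sets $\{v\mid v\not\models\psi_k\text{ or }v\models\psi'_k\}$.
    By Lemma~\ref{lem:crisp} it is an upset, and so it is defined by $\bigwedge_k(\psi_k\to\psi'_k)$.

    Consequently, a modal instance of a theorem of $L$ has the same truth value at $w^\ell$ as some non-modal instance has at $w$.
    The latter is true, because $X$ is a model of $L$.
\end{proof}

\begin{theorem}\label{thm:main}
    For every intermediate logic $L$, the following are equivalent:
    \begin{enumerate}
        \item $\Sc(L)$ has finitely many modalities;
        \item two distinct positive powers of $\Diamond\neg\neg\Box$ are equivalent in $\Sc(L)$;
        \item $L$ has finite grade, that is, $L\vdash\bd_m(\neg p_0,\dots,\neg p_{m-1})$ for some $m$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Item 1 implies Item 2, and Item 3 implies Item 1 by Theorem~\ref{thm:upper}.
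    If $L$ has infinite grade, take the model of Lemma~\ref{lem:glued}.
    By Lemma~\ref{lem:climb}, $\|(\Diamond\neg\neg\Box)^{n+1}p\|=\Diamond U_n$.
    These sets are pairwise distinct, because $\neg\neg\Box\Diamond U_n=U_{n+1}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The case for Kripke complete logics}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We show that Theorem~\ref{thm:upper} is sharp for every Kripke complete logic of finite grade $g\geq3$.
On an $L$-frame definability is not an issue, and a refuting chain yields a ladder of the same length.

\begin{lemma}\label{lem:finite-ladder}
    Let $L$ be Kripke complete, let $m\geq1$, and suppose that (A) $L\nvdash\beta_{2m}$, or (B) $L\nvdash\beta_{2m-1}$.
    Then some crisp model on an $L$-frame has upsets $U_0\subsetneq\dots\subsetneq U_{m+1}$ such that:
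    \begin{itemize}
        \item $\Box U_i=U_i$ and $EU_i=U_{i+1}$ for $i\leq m$;
        \item $\Box\Diamond U_i$ is not regular for $i<m$;
        \item $\neg\neg U_0=U_0$ in case (A), and $\neg\neg U_0=U_1$ in case (B).
    \end{itemize}
\end{lemma}
\begin{proof}
    Refute the formula on an $L$-frame, and take $x_i$ and $A_i$ from Lemma~\ref{lem:chain}.
    Let $W:=\up x_m$ and $U_i:=A_i\cap W$.
    In case (B), replace $U_0$ by $U_1\cap(U_0\cup\neg U_0)$.
    The new set contains $x_0$, omits $x_1$, and has double negation $U_1$.
    In both cases $x_i$ has rank $i$.

    Put $S_0:=U_0$ and $P_0:=\up x_0$.
    For $i\geq1$, put
    \[
        S_i:=U_i\cap\dn x_i,\qquad P_i:=\{x_i\},\qquad N_i:=P_{i-1}.
    \]
    The set $U_i\setminus S_i$ is an upset.
    Each point of $S_i$ has rank $i$ and lies below $x_0$, so it is outside $N_i$ and $H_i$.
    This is (L2).
    For (L5), note that $\up x_i\subseteq\up w$ if $w\in S_i$.
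    The other conditions are immediate, so we have a ladder of length $m$.

    To its model add a point $e$ that is $\preceq$-incomparable with all others, sees every point, and is seen only by itself.
    The result is a crisp model on an $L$-frame.
    The equations of Lemma~\ref{lem:climb} remain true: truth at the old points is unchanged, and $e$ sees $P_{i+1}$, so $e\notin\Box\Diamond U_i$ for $i<m$.
    Finally, $EU_m=W\cup\{e\}$, and we take this set as $U_{m+1}$.
\end{proof}

For the next two lemmas, fix a Kripke complete $L$ of finite grade $g\geq3$, and keep the notation of the proof of Theorem~\ref{thm:upper}.
The \emph{fork} is the poset with a root $r$ and two maximal points $a$ and $b$.
It is an $L$-frame.
Indeed, take a cone of an $L$-frame whose root refutes $\neg p\lor\neg\neg p$.
Sending the points that satisfy $\neg p$ to $a$, those that satisfy $\neg\neg p$ to $b$, and the rest to $r$ is a p-morphism onto the fork.

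\begin{lemma}\label{lem:between}
    In $\Sc(L)$, members of different components are not equivalent.
    The six formulas $s$, $\Diamond s$ are equivalent neither to each other nor to a member of a component.
\end{lemma}
\begin{proof}
    Make the fork a crisp model by letting $a$ and $b$ see every point and $r$ see only itself.
    We use three valuations on it.
    We also use the classical model with two points that see each other, where $p$ holds at exactly one point.
    In these four models each seed is true everywhere ($1$) or nowhere ($0$):
    \[
    \begin{array}{l|cccccc}
        & \Box p & \Box\Diamond p & \Box\neg\neg p & \Box\Diamond\neg\neg p & \Box\neg p & \Box\Diamond\neg p\\ \hline
        V(p)=\{r,a,b\} & 1&1&1&1&0&0\\
        V(p)=\{a,b\} & 0&0&1&1&0&0\\
        V(p)=\{a\} & 0&0&0&0&0&0\\
        \text{classical model} & 0&1&0&1&0&1
    \end{array}
    \]
    The operators $\Box$ and $\Diamond$ fix $0$ and $1$, and $\neg$ swaps them.
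    So a member of the component of $o$ has the column of $o$ or its complement.
    No two columns of the table are equal or complementary, which proves the first claim.

    In the third model, none of the formulas $s$, $\Diamond s$ has value $0$ or $1$.
    Classical models separate these six from each other, except for the pairs $p,\neg\neg p$ and $\Diamond p,\Diamond\neg\neg p$.
    The second model separates both pairs.
\end{proof}

\begin{lemma}\label{lem:within}
    In $\Sc(L)$, the formulas in the list of a seed $o$ are pairwise non-equivalent.
\end{lemma}
\begin{proof}
    Divide the list into four groups according to the classical values of its members:
    \[
    \begin{array}{l|l}
        \text{formulas} & \text{equivalent in $\SF$ to}\\ \hline
        y_k,\ \Box\Diamond y_k,\ o^{**} & o\text{ or }\Box\Diamond o\\
        \Diamond y_k,\ \Diamond(o^{**}),\ \neg(o^*) & \Diamond o\\
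        \neg y_k,\ \Diamond(o^*),\ \neg(o^{**}) & \neg o\text{ or }\neg\Box\Diamond o\\
        o^* & \neg\Diamond o
    \end{array}
    \]
    The $14$ classical modalities are distinct, so only formulas in the same group need to be compared.

    \emph{Starred formulas.}
    Suppose that $A$ is a regular upset with $A=\Box A=\Box\Diamond A$.
    Then one of the valuations $V(p)=A$ and $V(p)=\neg A$ gives $\|o\|=A$.

    On the fork, let $b$ see every point and let $a$ and $r$ see only themselves.
    This is a crisp model in which we can take $\|o\|=\{a\}$.
    Then $\|o^*\|=\emptyset$, so each starred formula is true everywhere or nowhere.
    The unstarred formulas have truth sets $\{a\}$, $\{b\}$, or $\{a,b\}$.
    So no starred formula is equivalent to an unstarred one.

    Next, take two forks with a common maximal point: $r\prec a,b$ and $r'\prec a,c$.
    Let the non-reflexive steps be $r\R r'$, $b\R a$, and $b\R c$.
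    This is a crisp model on an $L$-frame.
    With $\|o\|=\{a\}$ we have $\|o^*\|=\{c\}$ and $\|o^{**}\|=\{a\}$, so
    \[
        \|\Diamond(o^{**})\|=\{a,b\}\neq\{r,a,b\}=\|\neg(o^*)\| .
    \]
    With $\|o\|=\{c\}$, the same two sets are the truth sets of $\Diamond(o^*)$ and $\neg(o^{**})$.

    \emph{Unstarred formulas.}
    We claim that
    \begin{equation}\label{eq:strict}
        y_k\not\equiv y_{k+1}\text{ for }k<n,\qquad\Box\Diamond y_k\text{ is not regular for }k<n-d .
    \end{equation}
    We have $2(h-1)<g$ and $2(h'-1)-1<g$.
    So Lemma~\ref{lem:finite-ladder} gives a model $M_A$ for case (A) with $m=h-1$, and a model $M_B$ for case (B) with $m=h'-1$.

    First let $o$ be a seed $\Box s$ or $\Box\Diamond s$ other than $\Box p$.
    Use $M_B$ if $s=p$ and $M_A$ otherwise, so that $m=n-1$.
    Choose the valuation so that $\|s\|=U_0$; in $M_A$ this is possible because $U_0$ is regular.
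    Then $\|y_0\|\subsetneq U_1$, $\|\Diamond y_0\|=\Diamond U_0$, and $\|y_k\|=U_k$ for $1\leq k\leq n$.
    This gives~\eqref{eq:strict}.

    Now let $o=\Box p$ and $k\leq g$.
    Use $M_A$ if $k=2i+1$ and $M_B$ if $k=2i$, with $V(p)=U_0$.
    In both cases $i\leq m$, $\|y_k\|=U_i$, and $\|y_{k+1}\|=U_{i+1}$.
    If $k\leq g-2$, then $i<m$.
    This again gives~\eqref{eq:strict}.

    As $(y_k)$ is increasing, the formulas $y_0,\dots,y_n$ are pairwise non-equivalent.
    So are the listed $\neg y_k$, since the corresponding $y_k$ are regular.
    So are the listed $\Diamond y_k$, and the listed $\Box\Diamond y_k$, since $\neg\neg\Box\Diamond y_k=y_{k+d}$.
    Finally, the listed $\Box\Diamond y_k$ are not regular, whereas every listed $y_j$ is regular except for $\Box p$.
    When $o=\Box p$, each $\Box\Diamond y_k$ is classically equivalent to $\Box\Diamond\Box p$, and so differs from $\Box p$.
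\end{proof}

Combining Theorem~\ref{thm:upper} with Lemmas~\ref{lem:between} and~\ref{lem:within}, we get:
\begin{theorem}\label{thm:exact}
    If $L$ is Kripke complete and has finite grade $g\geq3$, then $\Sc(L)$ has exactly $8g+12\lceil g/2\rceil+47$ modalities.
\end{theorem}

Every such grade occurs.
Let $[n]:=\{1,\dots,n\}$, and let $F_n$ be the \emph{Medvedev frame} of non-empty subsets of $[n]$, ordered by $\supseteq$.
For $n\geq2$, the chain $[n]\prec\dots\prec[1]$ refutes $\beta_{2n-2}$ when $p_i$ holds only at $\{i+2\}$.
\begin{itemize}
    \item The logic of posets whose chains have at most $n$ points proves $\beta_{2n-1}$ and is valid on $F_n$. It has grade $2n-1$, and gives $28n+39$ modalities.
    \item The logic of finite rooted posets with at most $n$ maximal points proves $\beta_{2n}$, since each step down a refuting chain gains a maximal extension. Adding a point above $\{1\}$ in $F_n$ gives a frame for it that refutes $\beta_{2n-1}$. It has grade $2n$, and gives $28n+47$ modalities.
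\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The case for Medvedev's logic and its variants}\label{sec:medvedev}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call $L$ \emph{critical} if it is maximal among the intermediate logics for which $\Sc(L)$ has infinitely many modalities.
By Theorem~\ref{thm:main}, the critical logics are the maximal logics of infinite grade.
Infinite grade is preserved by unions of chains, so every logic of infinite grade has a critical extension.
\emph{Medvedev's logic} $\ML$ is the logic of the frames $F_n$, and we have just seen that its grade is infinite.

For $k\geq2$, define
\[
    c_i:=q_i\land\neg q_1\land\dots\land\neg q_{i-1}\quad(1\leq i<k),\qquad
    c_k:=\neg q_1\land\dots\land\neg q_{k-1}.
\]
The set of \emph{colours} of a point $w$ is $\col(w):=\{i\in[k]\mid w\not\models\neg c_i\}$.
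It is non-empty by Glivenko's theorem, and it can only shrink along $\preceq$.
In a finite model, each maximal point has one colour, and the colours of $w$ are those of its maximal extensions.
For $A\subseteq[k]$, the formula $\mu_A:=\bigwedge_{i\notin A}\neg c_i$ holds at $w$ iff $\col(w)\subseteq A$.
So $\theta^k_j:=\bigvee_{|A|=j}\mu_A$ holds at $w$ iff $w$ has at most $j$ colours.

\begin{lemma}\label{lem:colours}
    If $L$ has infinite grade, then $L\nvdash\theta^k_{k-1}$ for all $k\geq2$.
\end{lemma}
\begin{proof}
    Apply Lemma~\ref{lem:chain} to $\beta_{2k-2}$ in the canonical model, and reinterpret $q_i$ as $A_{i-1}$.
    Then $x_0\models c_1$.
    For $1\leq i<k$, the set $A_{i-1}$ is regular, so $x_i$ has an extension in $A_i\cap\neg A_{i-1}$, and there $c_{i+1}$ holds.
    Thus $x_{k-1}$ has all $k$ colours.
\end{proof}

The next lemma is a variant of known facts on Medvedev's logic~\cite{maksimova,bgq}. We include the short proof.

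\begin{lemma}\label{lem:medvedev}
    If $L\supseteq\ML$ has infinite grade, then $L=\ML$.
\end{lemma}
\begin{proof}
    Fix $k\geq2$.
    For non-empty $A\subseteq[k]$, let $\nu_A:=\bigvee_{i\in A}\neg c_i$.
    The formula $(\mu_A\to\nu_A)\to\nu_A$ holds throughout a model iff each point whose colours include $A$ has an extension whose set of colours is $A$.
    This is so in every model on a Medvedev frame, and hence in every model of $L$.

    By Lemma~\ref{lem:colours}, some model of $L$ has a point $w$ with all $k$ colours.
    Then $\col$ is a p-morphism from $\up w$ onto $F_k$.
    The preimage of an upset $Z$ is defined by $\bigvee_{A\in Z}\mu_A$, so $F_k$ validates $L$.
    As $k$ was arbitrary, $L\subseteq\ML$.
\end{proof}

\begin{definition}
    Let $J\subseteq\{4,6,8,\dots\}$.
    The poset $F_n^J$ extends $F_n$ by a new point $\widehat B$ for each $B\subseteq[n]$ with $|B|\in J$.
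    The new strict comparisons are:
    \begin{itemize}
        \item $A\prec\widehat B$, if $B\subseteq A$;
        \item $\widehat B\prec A$, and also $\widehat B\prec\widehat A$ when $\widehat A$ exists, if $A\subseteq B$ and $|A|\leq|B|-2$.
    \end{itemize}
    Let $L_J$ be the logic of the frames $F^J_n$ for $n\geq1$.
\end{definition}
The maximal extensions of $B$, and of $\widehat B$, are the singletons included in $B$.
The chains $[n]\prec\dots\prec[1]$ show that $L_J$ has infinite grade.

\begin{lemma}\label{lem:incompatible}
    If $J\neq J'$, then no logic of infinite grade contains both $L_J$ and $L_{J'}$.
\end{lemma}
\begin{proof}
    By symmetry, let $k\in J\setminus J'$.
    A \emph{gap} is a point with $k$ colours that has no extension with exactly $k-1$ colours.
    The formula $\gamma:=(\theta^k_{k-1}\to\theta^k_{k-2})\to\theta^k_{k-1}$ fails at a point iff some extension of it is a gap.
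    Call a subset of $[n]$ \emph{rainbow} if its singletons have pairwise different colours.

    Consider a point $B$ or $\widehat B$ with $k$ colours in a model on $F_n^{J'}$.
    In the second case $|B|\geq k+1$, because $k\notin J'$.
    In both cases a rainbow subset of $B$ of size $k-1$ is an extension.
    So there are no gaps, and $L_{J'}\vdash\gamma$.

    Now consider a point $B$ or $\widehat B$ with $k$ colours in a model on $F_n^J$.
    Choose a rainbow $C\subseteq B$ of size $k$.
    Then $\widehat C$ is a gap, since its proper extensions have at most $k-2$ colours.
    It is an extension of $B$.
    It is also an extension of $\widehat B$ when that point exists, since $|B|$ is then even, so that $B=C$ or $|B|\geq k+2$.
    Hence $L_J\vdash\gamma\to\theta^k_{k-1}$.

    A logic containing both $L_J$ and $L_{J'}$ therefore proves $\theta^k_{k-1}$, and has finite grade by Lemma~\ref{lem:colours}.
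\end{proof}

Lemma~\ref{lem:medvedev} says that $\ML$ is critical.
By Lemma~\ref{lem:incompatible}, critical extensions of $L_J$ and $L_{J'}$ are different when $J\neq J'$. This proves:
\begin{theorem}\label{thm:critical}
    Medvedev's logic is critical, and there are exactly $2^{\aleph_0}$ critical logics.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The finiteness theorem for $\gsfc$ extends to $\Sc(L)$ exactly when $L$ has finite grade.
One sequence of axioms thus describes the finite side of the boundary, while the infinite side has continuum many maximal elements.
Two questions remain.

The first is whether Theorem~\ref{thm:exact} needs Kripke completeness.
Our proof uses only that some $L$-frame refutes $\beta_{g-1}$.
The gluing in Definition~\ref{def:glued} avoids $L$-frames, but it spends an infinite chain on each rank, and so gives no exact count.

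The second is whether the grade also governs finiteness for the crisp versions of other classical logics with finitely many modalities, such as the proper extensions of $\SF$.

\end{document}
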